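# Minimax Covariance and Mean Estimation for Spatio-Temporal Point Processes with Many Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional principal component analysis of a spatio-temporal log-Gaussian Cox process requires an estimate of the temporal covariance of the latent field. We find the minimax rate for this problem in terms of the area $V$ of the observation window and the number $p\le\infty$ of components. We assume a known bounded log baseline, temporal Hölder smoothness of non-integer order $r>1$, integrable spatial covariances, and score covariances that are Lipschitz at the origin with a common constant. The $L^2$ rate is then
$$\min\{p^{(4r-1)/(8r+2)}V^{-r/(4r+1)},\;V^{-(2r+1)/(8r+10)}\}.$$
For fixed $p$ this improves the rate of Li and Guan (2014). For $p=\infty$ we show that no estimator attains their rate for every process satisfying their assumptions. We also find the exact rate when the Lipschitz condition is imposed in $\ell^q$ across components, for every $q\in[1,\infty]$. For $p=\infty$ we obtain the rates for the total variance and the latent mean function, and the mean is strictly harder to estimate than the covariance.

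**Keywords:** Functional data; Log-Gaussian Cox process; Low-rank approximation; Minimax rate; Schatten norm; Spatio-temporal data

## 1 Introduction

Log-Gaussian Cox processes (Møller et al., 1998; Brix and Diggle, 2001) describe events whose rate depends on an unobserved Gaussian field. Li and Guan (2014) treated this field as spatially correlated functional data, expanded in temporal eigenfunctions with independent spatial scores. They estimated its temporal covariance by fitting tensor product splines to the times of pairs of events less than $\delta$ apart. With $K$ basis functions of order $r_2$ and a window of area $V$, the leading terms in the error bound of their Theorem 3 are
$$K/(V^{1/2}\delta)+\delta+K^{-r_2}.$$
The best balance is $V^{-r_2/(4r_2+2)}$. Their covariance is Hölder of some order $r>r_2$, and we take the slightly faster $V^{-r/(4r+2)}$ as a benchmark. Their model allows infinitely many components, and the number of components does not enter the bound.

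For independent curves, optimal rates were studied by Hall et al. (2006) and Cai and Yuan (2010). Yan and Yao (2026) showed that the bivariate smoothing rate is minimax over an $L^2$ approximation class of covariances. Belhakem (2026) used positive definiteness to discard Haar coefficients of a covariance. For spatially dependent curves, Zhang and Li (2022) and Hu and Dette (2026) gave upper bounds for spline and kernel estimators. For point processes, the closest lower bounds are those of Mastrilli (2025). They concern the structure factor and the pair correlation function of a spatial process at a point, and are obtained from Cox processes close to a Poisson process. None of these results covers a latent covariance surface that must be extrapolated to spatial lag zero when each component has its own spatial range.

We settle this problem with matching upper and lower bounds. First, the benchmark can be improved when the number of components is fixed. It can also be improved for infinitely many components if the Lipschitz condition on their covariances holds in $\ell^2$. The gain is then exactly half a derivative: $r$ is replaced by $r+1/2$. Second, under the componentwise Lipschitz condition of Li and Guan, the benchmark fails once the number of components exceeds an explicit power of $V$. Many weak components of short range can then carry substantial variance that is hard to detect. Third, these components affect the latent mean more than the covariance, which reverses the usual ordering of the two problems.

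Section 2 gives the model, Section 3 the estimators and Section 4 the results. Appendix A lists the assumptions, and Appendices B and C contain the proofs.

## 2 Model Assumptions

A point process $N$ is observed on $W=D_n\times T$, where $D_n\subset\mathbb R^2$ is bounded, $V=|D_n|\to\infty$ and $T=[0,1]$. Given a Gaussian field $X$, it is Poisson with intensity $\lambda_0(s,t)e^{X(s,t)}$, where
$$X(s,t)=\mu(t)+\sum_{j}\xi_j(s)\psi_j(t).\tag{1}$$
The $\psi_j$ are orthonormal. The $\xi_j$ are independent centered stationary Gaussian fields with covariances $C_j(u)$ and variances $\omega_j$. The baseline $\lambda_0$ is known, except in Corollary 1, where it has the regression form $\exp(Z^{\mathrm T}\beta)$. Write
$$R_u(t,t')=\sum_jC_j(u)\psi_j(t)\psi_j(t'),\qquad R_T=R_0,\qquad \gamma(t)=\mu(t)+R_T(t,t)/2 .$$
Our targets are $R_T$, $\mu$ and the total variance $\sigma^2=\sum_j\omega_j$. After division by the baseline, the first- and second-order intensities are $e^{\gamma(t)}$ and
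$$F_u(t,t')=Ee^{X(s,t)+X(s+u,t')}=\exp\{\gamma(t)+\gamma(t')+R_u(t,t')\}.\tag{2}$$

For $q\in[1,\infty]$ we control the spatial covariances at the origin by
$$\big\|\{\omega_j-C_j(u)\}_j\big\|_{\ell^q}\le L|u|,\qquad u\in\mathbb R^2.\tag{3}$$
The case $q=\infty$ is Assumption 6 of Li and Guan. For exponential covariances $\omega_je^{-|u|/\vartheta_j}$, condition (3) bounds the $\ell^q$ norm of $(\omega_j/\vartheta_j)$.

Let $\mathcal P(p,q)$ be the class of models (1) with at most $p$ components that satisfy Assumptions 1–3 of Appendix A. These require (3), Hölder smoothness of non-integer order $r>1$ for $\gamma$ and $R_T$, and integrability of $R_u$ in $u$. No lower bound is placed on the eigenvalues.

## 3 Estimation procedure

### 3.1 Estimation of the intensities

We use only events in the $V'$ unit lattice squares contained in $D_n$. Resolutions $K\ge1$ and side lengths $\delta\le 1$ are powers of two. Let $\mathcal Q_\delta$ be the subdivision of these unit squares into squares of side $\delta$. Divide $T$ into equal intervals $I_1,\dots,I_K$, and let $\Pi_K$, with kernel $\pi_K$, be the orthogonal projection onto piecewise polynomials of degree at most $\lfloor r\rfloor$. Writing $t_x$ for the time of event $x$, define
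$$\hat F_{K,\delta}(t,t')=\frac1{V'\delta^2}\sum_{Q\in\mathcal Q_\delta}\ \sum_{x\ne x'\in N\cap(Q\times T)}\frac{\pi_K(t,t_x)\pi_K(t',t_{x'})}{\lambda_0(x)\lambda_0(x')}.\tag{4}$$
We identify kernels with integral operators. Then $E\hat F_{K,\delta}=\Pi_K\bar F_\delta\Pi_K$, where $\bar F_\delta$ is the average of $F_{s-s'}$ over $s,s'$ in a square of side $\delta$.

Let $\ell:\mathbb R\to\mathbb R$ have two bounded derivatives and equal the logarithm on $[e^{-3L},e^{3L}]$. Let $\bar K$ be the least power of two that is at least $V^{1/(4r+1)}$, and put
$$\hat\gamma(t)=\ell\Big\{\frac1{V'}\sum_x\frac{\pi_{\bar K}(t,t_x)}{\lambda_0(x)}\Big\}.$$

### 3.2 Estimation of the covariance function

We difference (4) in both $K$ and $\delta$ and keep only the leading eigencomponents of each difference. With $\Pi_{1/2}=0$ and $\hat F_{K,2}=\bar F_2=0$, set
$$S_K(A)=\Pi_KA\Pi_K-\Pi_{K/2}A\Pi_{K/2},\qquad Y_{K,\delta}=S_K(\hat F_{K,\delta}-\hat F_{K,2\delta}).$$
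Let $[Y]_j$ retain the $j$ eigenvalues of $Y$ that are largest in absolute value. To choose the rank, define
$$h_k=\delta\,(p\wedge K)^{(1/k-1/q)_+},\qquad b_j=\min_{1\le k\le2}\min\big\{h_kK^{-r}(j+1)^{-1/k},\ h_k^2(j+1)^{1-2/k}\big\},$$
and let $j(K,\delta)$ minimize $jK/(V\delta^2)+b_j$ over integers $j\ge0$. With $\underline\delta$ the largest power of two not exceeding $\bar K^{-r-1/2}$, the estimator is
$$\hat F=\sum_{K\le\bar K}\ \sum_{\underline\delta\le\delta\le1}S_K\big([Y_{K,\delta}]_{4j(K,\delta)}\big),\qquad \hat R_T(t,t')=\ell\{\hat F(t,t')\}-\hat\gamma(t)-\hat\gamma(t').\tag{5}$$

### 3.3 Estimation of the mean and the total variance

Equation (2) suggests
$$\hat\mu(t)=2\hat\gamma(t)-\tfrac12\ell\{\hat F_{K,\delta}(t,t)\},\qquad \hat\sigma^2=\int_T\big[\ell\{\hat F_{K,\delta}(t,t)\}-2\hat\gamma(t)\big]dt.\tag{6}$$
We take $K\asymp V^{1/(4r+4-2/q)}$ for $\hat\mu$ and $K\asymp V^{1/(4r+3-2/q)}$ for $\hat\sigma^2$, with $\delta\asymp K^{-r-1+1/q}$ in both cases. All the tuning uses the parameters of the class. We do not study adaptation.

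## 4 Asymptotic properties

Assumption 4 of Appendix A, on the window and the baseline, is in force throughout. Infima are over all estimators, including randomized ones. The relations $\asymp$ hold for $V\ge V_0$. Both $V_0$ and the implied constants depend only on $r,q,L$, so $p$ may vary with $V$. Put
$$q_*=\frac{4r}{4r-1},\qquad m_*=\min\{p,\,V^{1/(4r+5-2/q)}\}.$$

**Theorem 1.** *For $1\le p\le\infty$ and $1\le q\le\infty$,*
$$\inf_{\tilde R}\sup_{\mathcal P(p,q)}E\|\tilde R-R_T\|_{L^2}\asymp V^{-r/(4r+1)}\times\begin{cases}1,&q<q_*,\\ \{\log(2m_*)\}^{1/2},&q=q_*,\\ m_*^{(4r-1-4r/q)/(8r+2)},&q>q_*.\end{cases}$$
*The estimator (5) attains this rate.*

For fixed $p$ the rate is $V^{-r/(4r+1)}$. For $p=\infty$ and $q>q_*$ it is $V^{-(r+1/2)/(4r+5-2/q)}$, which at $q=2$ is the benchmark with $r+1/2$ in place of $r$. For $q=\infty$ it is the rate in the abstract. In that case the benchmark is uniformly attainable if and only if $p=O(V^{r/\{(2r+1)(4r-1)\}})$.

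**Theorem 2.** *For $1\le q\le\infty$,*
$$\inf_{\tilde\mu}\sup_{\mathcal P(\infty,q)}E\|\tilde\mu-\mu\|_{L^{q\wedge2}}\asymp V^{-r/(4r+4-2/q)},\qquad \inf_{\tilde\sigma^2}\sup_{\mathcal P(\infty,q)}E|\tilde\sigma^2-\sigma^2|\asymp V^{-r/(4r+3-2/q)}.$$
*The estimators (6) attain these rates. The second lower bound also holds for the fraction $\omega_1/\sigma^2$ of variance explained by the leading component.*

For every $q$, the mean has a slower rate than the covariance. The exponents of $1/V$ for $p=\infty$ are as follows.

| Target | $q=1$ | $q=2$ | $q=\infty$ |
|---|---|---|---|
| $R_T$ | $r/(4r+1)$ | $(2r+1)/(8r+8)$ | $(2r+1)/(8r+10)$ |
| $\sigma^2$ | $r/(4r+1)$ | $r/(4r+2)$ | $r/(4r+3)$ |
| $\mu$ | $r/(4r+2)$ | $r/(4r+3)$ | $r/(4r+4)$ |

A minimax bound lets the unfavorable process change with $n$, so it does not by itself exclude a faster $O_p$ rate at each fixed process. For $p=\infty$ the next result does.

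**Theorem 3.** *Fix $q$ and one of the targets $R_T,\mu,\sigma^2$, and let $\rho_n$ be its rate above for $p=\infty$. There is $c>0$ such that, for every sequence of estimators, some single process in $\mathcal P(\infty,q)$ satisfies*
$$\limsup_{n\to\infty}P(\text{loss}\ge c\rho_n)\ge1/20 .$$
*This process has $\gamma=0$ and $C_j(u)=0$ for $|u|\ge1$.*

**Corollary 1.** *Let $\lambda_0=\exp(Z^{\mathrm T}\beta)$, with $Z$ observed, bounded and independent of $X$. If $\beta$ is replaced by an estimator with $\hat\beta-\beta=O_p(V^{-1/2})$, the errors of (5) and (6) are $O_p$ of the rates in Theorems 1 and 2.*

Theorem 2 of Li and Guan supplies such a $\hat\beta$ under their conditions.

**Corollary 2.** *Let $r_2\ge2$ be an integer and $D_n=[0,n]^2$. For every sequence of estimators $\tilde R$, there is a process satisfying the model assumptions of Li and Guan (2014), with infinitely many components allowed, for which $\|\tilde R-R_T\|_{L^2}$ is not $O_p(V^{-r_2/(4r_2+2)})$. Hence their Theorem 3 does not hold as stated for $p=\infty$.*

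This does not contradict their theorem for a fixed finite $p$.

## Appendix A: Assumptions for the theoretical results

### A.1 Notation

For an operator or matrix, $\|A\|_k$ is the $\ell^k$ norm of its singular values and $\|A\|_{\rm op}$ is the largest of them. We write $\|A\|=\|A\|_2$, which is the $L^2$ norm of the kernel, and $\langle\cdot,\cdot\rangle$ for $L^2$ inner products. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. We use the convention $\infty^0=1$. Constants $C$ depend only on $r,q,L$.

### A.2 Assumptions

Fix a non-integer $r>1$ and $L>0$.

- *Assumption 1.* The partial derivatives of $\gamma$ and $R_T$ of orders $0,\dots,\lfloor r\rfloor$ are bounded by $L$. Those of order $\lfloor r\rfloor$ are Hölder with exponent $r-\lfloor r\rfloor$ and constant $L$.
- *Assumption 2.* Condition (3) holds. Equivalently, $\|R_0-R_u\|_q\le L|u|$.
- *Assumption 3.* $\sup_{t,t'}\int_{\mathbb R^2}|R_u(t,t')|\,du\le L$.
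- *Assumption 4.* $V'\ge V/2$ and $|\log\lambda_0|\le L$.

## Appendix B: Proofs of the upper bounds

### B.1 Preliminary lemmas

Put $B_\delta=F_0-\bar F_\delta$, so that $B_2=F_0$, and $P_K=\Pi_K-\Pi_{K/2}$. The trace bound in the next lemma is the device behind eigenvalue estimates for smooth positive definite kernels (Reade, 1983).

**Lemma 1.**

(a) *$X$ has a continuous version, and $E\sup_{Q\times T}e^{8X}\le C$ for each unit square $Q$.*

(b) *We have $0\preceq B_\delta\preceq2F_0$. For $1\le k\le\infty$, $\|B_\delta\|_k\le C\delta p^{(1/k-1/q)_+}$ and $\|\Pi_KB_\delta\Pi_K\|_k\le Ch_k$.*

(c) *The kernel $F_0-\Pi_KF_0\Pi_K$ is uniformly bounded by $CK^{-r}$, and $\operatorname{tr}(P_KF_0P_K)\le CK^{-r}$.*

*Proof.* (a) Let $\tilde X=X-\mu$. Its temporal increments have variance at most $C|t-t'|$. The average of $\tilde X(s,\cdot)-\tilde X(s+u,\cdot)$ over an interval of length $\eta$ has variance at most $2L|u|/\eta$. It differs from the value at any point of the interval by at most $C\eta$ in mean square. Taking $\eta=|u|^{1/2}\wedge1$ gives
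$$E\{\tilde X(s,t)-\tilde X(s+u,t')\}^2\le C(|t-t'|+|u|^{1/2}),\qquad |u|\le2.$$
Dudley's entropy bound gives continuity and a bounded expected supremum. The Borell–TIS inequality gives Gaussian tails for the supremum (Adler and Taylor, 2007, Chapters 1–2).

(b) Since $F_u$ is symmetric, $2(F_0\pm F_u)$ is the second moment kernel of $e^{X(0,\cdot)}\pm e^{X(u,\cdot)}$. Thus $0\preceq F_0-F_u\preceq2F_0$.

For $\theta\in[0,1]$, let $X_\theta,X'_\theta$ be jointly Gaussian curves, each distributed as $X(0,\cdot)$, with cross-covariance $\theta R_0+(1-\theta)R_u$. They exist because convex combinations of covariances are covariances. Differentiating the exponential in (2) gives
$$(F_0-F_u)(t,t')=\int_0^1E\big\{e^{X_\theta(t)}(R_0-R_u)(t,t')e^{X'_\theta(t')}\big\}\,d\theta .$$
Multiplication by a function has operator norm at most its supremum norm. By (a), Cauchy–Schwarz and (3),
$$\|F_0-F_u\|_k\le C\|R_0-R_u\|_k\le C|u|\,p^{(1/k-1/q)_+}.$$
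Averaging over $u=s-s'$ gives the bounds for $B_\delta$. For $\delta=2$, use $\|F_0\|_k\le\operatorname{tr}F_0\le C$. Finally, $\Pi_K$ has rank $\lceil r\rceil K$, so we also have $\|\Pi_KB_\delta\Pi_K\|_k\le CK^{(1/k-1/q)_+}\|B_\delta\|_q$.

(c) The kernel $F_0$ has bounded Hölder norm of order $r$. On each $I_i\times I_{i'}$ it is within $CK^{-r}$ of a Taylor polynomial. The projection reproduces this polynomial and is bounded in supremum norm, which proves the first claim.

For $K\ge2$, the range of $P_K$ has an orthonormal basis of $O(K)$ functions $f$. Each is supported on an interval of length $2/K$ and is orthogonal there to polynomials of degree at most $\lfloor r\rfloor$. Hence $\langle f,F_0f\rangle\le CK^{-r}\|f\|_{L^1}^2\le CK^{-r-1}$, and summing gives the trace bound. The case $K=1$ is immediate. ∎

**Lemma 2.** *Suppose $\delta\le1$ and $K^2\le CV\delta^2$. Then*

(a) $E\|\hat F_{K,\delta}-E\hat F_{K,\delta}\|_{\rm op}^2\le CK/(V\delta^2)$;

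(b) $\operatorname{var}\langle g,\hat F_{K,\delta}\rangle\le C\|g\|^2/(V\delta^2)$ *for every $g\in L^2(T^2)$.*

*Proof.* We first treat the conditional mean. It is $E(\hat F_{K,\delta}\mid X)=\Pi_K\tilde F\Pi_K$, where
$$\tilde F(t,t')=\frac1{V'\delta^2}\sum_Q\int_Q\int_Qe^{X(s,t)+X(s',t')}\,ds\,ds'.$$
The covariance of two integrands is bounded by $C$ times the sum of the absolute values of the four cross-covariances of $X$. By Assumption 3, $\operatorname{var}\tilde F(t,t')\le C(V'\delta^2)^{-2}\delta^4V\le C/V$. So $E\|\tilde F-E\tilde F\|^2\le C/V$, which suffices for both parts.

Now condition on $X$. The range of $\Pi_K$ has an orthonormal Legendre basis $e_{il}$, with $i\le K$, $0\le l\le\lfloor r\rfloor$ and $|e_{il}|\le CK^{1/2}1_{I_i}$. It is enough to treat the $K\times K$ coefficient matrix for one pair of degrees $(l,l')$.

Let $N_Q$ be the number of events in $Q\times T$. If $N_Q\ge2$, draw an ordered pair $(x,x')$ of distinct events uniformly and set
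$$\Xi_Q(i,i')=N_Q(N_Q-1)\,\frac{e_{il}(t_x)e_{i'l'}(t_{x'})}{\lambda_0(x)\lambda_0(x')}.$$
Otherwise set $\Xi_Q=0$. Given $X$, these matrices are independent, and each has at most one nonzero entry. The coefficient matrix is $(V'\delta^2)^{-1}E(\sum_Q\Xi_Q\mid N,X)$. By Jensen's inequality it suffices to bound the fluctuations of $\sum_Q\Xi_Q$.

Let $M_Q=1+\sup_{Q\times T}e^X$, and let $M$ be the average of $M_Q^8$ over $Q$. Then $M\ge1$ and $EM\le C$. For $a=2,4$, the Mecke formula gives
$$E\{|\Xi_Q(i,i')|^a\mid X\}\le CK^a(\delta^2M_Q/K)^2\,E\{(N_Q+2)^{2a-2}\mid X\}\le CK^{a-2}\delta^4M_Q^{8}.$$
There are $V'/\delta^2$ squares, so
$$\sum_QE\{|\Xi_Q(i,i')|^a\mid X\}\le CK^{a-2}V\delta^2M.\tag{B.1}$$
Since $\Xi_Q$ has at most one nonzero entry, $\{\sum g_{ii'}\Xi_Q(i,i')\}^2=\sum g_{ii'}^2\Xi_Q(i,i')^2$. Thus (b) follows from the case $a=2$.

For (a) we use symmetrization and Poissonization (cf. van der Vaart and Wellner, 1996, Section 3.6), with all expectations conditional on $X$. With independent random signs $\varepsilon_Q$,
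$$E\Big\|\sum_Q(\Xi_Q-E\Xi_Q)\Big\|_{\rm op}^2\le4E\Big\|\sum_Q\varepsilon_Q\Xi_Q\Big\|_{\rm op}^2 .$$
Form $\Gamma$ by replacing each $\varepsilon_Q\Xi_Q$ with the sum of a Poisson(1) number of independent copies. Given the first copy in each sequence, $\Gamma$ has mean $(1-e^{-1})$ times their sum. So the right side is at most $CE\|\Gamma\|_{\rm op}^2$.

By Poisson splitting, the entries of $\Gamma$ are independent symmetric compound Poisson variables. Their second and fourth cumulants are the sums in (B.1). As $K^2\le CV\delta^2$, this gives $E\Gamma_{ii'}^4\le C(V\delta^2M)^2$.

For a $K\times K$ matrix with independent centered entries, Latała (2005, Theorem 2) gives $E\|\Gamma\|_{\rm op}\le CK^{1/2}\max(E\Gamma_{ii'}^4)^{1/4}$. The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) gives
$$E\|\Gamma\|_{\rm op}^2\le C\{(E\|\Gamma\|_{\rm op})^2+E\max\Gamma_{ii'}^2\},$$
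and $E\max\Gamma_{ii'}^2\le(\sum E\Gamma_{ii'}^4)^{1/2}$. Therefore $E\|\Gamma\|^2_{\rm op}\le CKV\delta^2M$. Divide by $(V'\delta^2)^2$ and average over $X$. ∎

Every pair $(K,\delta)$ in (5) satisfies the hypothesis of Lemma 2, because $V\underline\delta^2\asymp\bar K^{2r}$.

**Lemma 3.** *For these pairs and every $j\ge0$,*
$$E\big\|[Y_{K,\delta}]_{4j}-EY_{K,\delta}\big\|^2\le C\{jK/(V\delta^2)+b_j\}.$$

*Proof.* Let $G=\Pi_KB_\delta\Pi_K$ have eigenvalues $\zeta_1\ge\zeta_2\ge\dots\ge0$. Write $G=G'+G''$, where $G'$ contains the first $j$ eigencomponents. Then $S_K(G')=G'P_K+P_KG'\Pi_{K/2}$ has rank at most $2j$, and $\|S_K(G'')\|\le2\|G''P_K\|$.

For $1\le k\le2$, Lemma 1 gives $\zeta_{j+1}\le Ch_k(j+1)^{-1/k}$ and the two bounds
$$\|G''P_K\|^2\le\zeta_{j+1}\operatorname{tr}(P_KB_\delta P_K)\le Ch_kK^{-r}(j+1)^{-1/k},$$
$$\|G''P_K\|^2\le\zeta_{j+1}^{2-k}\|G\|_k^k\le Ch_k^2(j+1)^{1-2/k}.$$
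The same holds for $B_{2\delta}$. Write $Y=Y_{K,\delta}$. Since $EY=S_K(B_{2\delta})-S_K(B_\delta)$, there is an operator $A$ of rank at most $4j$ with $\|EY-A\|^2\le Cb_j$.

We finish with the usual reduced-rank argument (cf. Bunea et al., 2011). The operator $\Delta=[Y]_{4j}-A$ has rank at most $8j$. Expanding $\|Y-[Y]_{4j}\|^2\le\|Y-A\|^2$ yields
$$\|\Delta\|^2\le2\langle\Delta,Y-A\rangle\le2\|\Delta\|\big\{(8j)^{1/2}\|Y-EY\|_{\rm op}+\|EY-A\|\big\}.$$
Now apply Lemma 2(a), noting that $S_K$ at most doubles the operator norm. ∎

### B.2 The upper bound in Theorem 1

Define
$$\kappa(m)=(V/m^{4-2/q})^{1/(4r+1)},\qquad \epsilon(m)^2=\frac{\kappa(m)^{-2r}}{m}=V^{-2r/(4r+1)}m^{(4r-1-4r/q)/(4r+1)}.\tag{B.2}$$
The definition of $m_*$ gives $p\wedge\kappa(m_*)=m_*$.

*Bias and first-order terms.* The means $EY_{K,\delta}$ sum to $\Pi_{\bar K}\bar F_{\underline\delta}\Pi_{\bar K}$. By Lemma 1, this is within $C(\bar K^{-r}+\bar K^{1/2}\underline\delta)\le C\epsilon(1)$ of $F_0$ in $L^2$.

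The argument of $\ell$ in $\hat\gamma$ has mean $\Pi_{\bar K}e^\gamma$. Its expected conditional variance given $X$ is at most $C\bar K/V$. By Assumption 3, its conditional mean has variance at most $C/V$. Hence
$$E\|\hat\gamma-\gamma\|_{L^2}^2\le C(\bar K^{-2r}+\bar K/V)\le C\epsilon(1)^2.\tag{B.3}$$

*Summation over $\delta$.* Let $\mathcal E(K,\delta)^2$ be the left side in Lemma 3 at $j=j(K,\delta)$, and put $\mathcal E_K=\sum_\delta\mathcal E(K,\delta)$. The maps $S_K$ are mutually orthogonal projections of $L^2(T^2)$, and $\ell$ is Lipschitz. By Minkowski's inequality,
$$E\|\hat R_T-R_T\|^2\le C\epsilon(1)^2+C\sum_{K\le\bar K}\mathcal E_K^2 .$$

Fix $k\in(1,2)$, and write $h=h_k$ and $K/(V\delta^2)=\eta/h^2$. Here $\eta=K(p\wedge K)^{2(1/k-1/q)_+}/V$ does not depend on $\delta$. Comparing $j(K,\delta)$ with $j=\lfloor z\rfloor$ for $z>0$ gives
$$\mathcal E(K,\delta)^2\le C\big[z\eta/h^2+\min\{hK^{-r}z^{-1/k},\,h^2z^{1-2/k}\}\big].$$
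Balancing the first term against each member of the minimum,
$$\mathcal E(K,\delta)^2\le C\min\big\{(\eta K^{-rk}h^{k-2})^{1/(k+1)},\ \eta^{1-k/2}h^{2k-2}\big\}.$$
The first expression is a decreasing power of $h$ and the second is an increasing power. They cross at the value $K^{-2r}(\eta K^{4r})^{k/(4k-2)}$. As $h$ runs through a geometric sequence,
$$\mathcal E_K^2\le C_kK^{-2r}\big\{K^{4r+1}(p\wedge K)^{2(1/k-1/q)_+}/V\big\}^{k/(4k-2)}.\tag{B.4}$$

*Summation over $K$.* Put $d(k)=k-4r(k-1)$, which has the sign of $q_*-k$. If $q<q_*$, choose $k\in(q,q_*)$. Then (B.4) is at most $C\epsilon(1)^2(K/\bar K)^{d(k)/(4k-2)}$, and the sum is $O\{\epsilon(1)^2\}$.

Now let $q\ge q_*$ and $y=K/\kappa(m_*)$. We have $p\wedge K\le m_*\max(1,y)$. For $k\le q$, (B.4) therefore gives
$$\mathcal E_K^2\le C_k\,\epsilon(m_*)^2\big\{y^{d(k)}\max(1,y)^{2-2k/q}\big\}^{1/(4k-2)} .$$
For $y\le1$, take $k\in(1,q_*)$. These terms sum to $O\{\epsilon(m_*)^2\}$. For $y>1$ there are three cases.

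- If $q_*<q<2$, take $k=q$. The exponent of $y$ is negative.
- If $q\ge2$, take $k$ close to 2. Then $d(k)+2-2k/q$ is close to $4-4r-4/q<0$, so the exponent is again negative.
- If $q=q_*$, take $k=q_*$. The exponent is zero, there are $O\{\log(2m_*)\}$ terms, and $\epsilon(m_*)=\epsilon(1)$.

The sum is $O\{\epsilon(m_*)^2\}$ in the first two cases and $O\{\epsilon(1)^2\log(2m_*)\}$ in the third. ∎

### B.3 The upper bounds in Theorem 2

By (B.3), the error of $\hat\gamma$ is within both rates. Put $\hat f(t)=\hat F_{K,\delta}(t,t)$, $f=E\hat f$ and $G=\Pi_KB_\delta\Pi_K$. For $t\in I_i$, positivity gives
$$0\le G(t,t)\le CK\sum_l\langle e_{il},B_\delta e_{il}\rangle .$$
The diagonal of $B_\delta$ in an orthonormal system has $\ell^q$ norm at most $\|B_\delta\|_q$. With Lemma 1, the $L^q$ distance between $f(t)$ and $F_0(t,t)$ is therefore at most $C(K^{-r}+K^{1-1/q}\delta)\le CK^{-r}$. Lemma 2(b) with $g=\pi_K(t,\cdot)\otimes\pi_K(t,\cdot)$ gives $\operatorname{var}\hat f(t)\le CK^2/(V\delta^2)$.

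For $\hat\mu$ we have $V\delta^2\asymp K^{2r+2}$, so its risk is $O(K^{-r})$.

For $\hat\sigma^2$ we have $V\delta^2\asymp K^{2r+1}$. Expand
$$\int\{\ell(\hat f)-\ell(f)\}=\int\ell'(f)(\hat f-f)+O\Big\{\int(\hat f-f)^2\Big\}.$$
The remainder has mean $O(K^{1-2r})=O(K^{-r})$. The linear term is $\langle g,\hat F_{K,\delta}-E\hat F_{K,\delta}\rangle$, where $g$ is multiplication by $\ell'(f)$ compressed to the range of $\Pi_K$. Since $\|g\|^2\le CK$, its variance is $O(K^{-2r})$. ∎

### B.4 Proof of Corollary 1

Condition on $Z$ and restrict to the event $|\hat\beta-\beta|\le aV^{-1/2}$, with $a$ fixed. Every weight in (4) changes by a relative amount $O(V^{-1/2})$. On $I_i\times I_{i'}$, the change in $\hat F_{K,\delta}$ is thus at most
$$O(V^{-1/2})\,\langle K^21_{I_i\times I_{i'}},\hat F_{K,\delta}\rangle .$$
The inner product has bounded second moment by Lemma 2(b). So $\hat F_{K,\delta}$, its diagonal, and likewise $\hat\gamma$, change by $O(1/V)$ in mean squared $L^2$ norm on this event. The bound in Lemma 2(a) persists with the original centering, and the preceding proofs apply. Letting $a$ grow gives the result. ∎

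## Appendix C: Proofs of the lower bounds

### C.1 Preliminary lemmas

The first lemma applies the classical Gaussian interpolation formula along a path on which the first-order intensity is constant.

**Lemma 4.** *For $i=0,1$, let $X_i$ be a Gaussian field with continuous covariance $\Sigma_i$ on the closure of $W$, variance at most $v$, and mean $-\Sigma_i(x,x)/2$. Let $\mathbb P_i$ be the law of the Cox process on $W$ with intensity $\lambda_0e^{X_i}$. Then*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le\frac{e^v}8\int_W\int_W(\Sigma_1-\Sigma_0)^2(x,x')\,\lambda_0(x)\lambda_0(x')\,dx\,dx'.$$

*Proof.* Suppose first that the fields are constant on the cells of a finite partition, with baseline masses $\nu_i$. The cell counts are then sufficient. Put $\Delta=\Sigma_1-\Sigma_0$. Let $X_\theta$ have covariance $\Sigma_0+\theta\Delta$ and mean equal to minus half its variance.

Given $X_\theta$, the counts are independent Poisson variables with means $\Lambda_i=\nu_ie^{X_{\theta,i}}$. Let $f_{\mathbf k}$ be the conditional probability of the count vector $\mathbf k$. Its derivatives in the coordinates of $X_\theta$ are bounded, and
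$$\partial_if_{\mathbf k}=(k_i-\Lambda_i)f_{\mathbf k},\qquad \partial_{ij}f_{\mathbf k}=\{(k_i-\Lambda_i)(k_j-\Lambda_j)-1_{i=j}\Lambda_i\}f_{\mathbf k}.$$
Gaussian integration by parts gives
$$\frac{d}{d\theta}Ef_{\mathbf k}=\frac12\sum_{i,j}\Delta_{ij}E\partial_{ij}f_{\mathbf k}-\frac12\sum_i\Delta_{ii}E\partial_if_{\mathbf k}=E(f_{\mathbf k}J_{\mathbf k}),$$
where
$$J_{\mathbf k}=\frac12\sum_{i,j}\Delta_{ij}\{(k_i-\Lambda_i)(k_j-\Lambda_j)-1_{i=j}k_i\}.$$
Under the conditional Poisson law, the terms in braces are centered, and they are orthogonal for distinct unordered pairs. Their variances are $\Lambda_i\Lambda_j$ for $i\ne j$ and $2\Lambda_i^2$ for $i=j$. By Cauchy–Schwarz,
$$\Big(\sum_{\mathbf k}\Big|\frac d{d\theta}Ef_{\mathbf k}\Big|\Big)^2\le\frac12\sum_{i,j}\Delta_{ij}^2E\Lambda_i\Lambda_j\le\frac{e^v}2\sum_{i,j}\Delta_{ij}^2\nu_i\nu_j .$$
Integrating in $\theta$ proves this case.

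In general, replace each field by its value at one point of each cell and let the mesh tend to zero. The intensities converge in $L^1$ over $W$ and the probability space. Two Cox processes can be coupled to differ with probability at most the expected $L^1$ distance between their intensities. So the laws converge in total variation, and the bound passes to the limit. ∎

We now construct the alternatives. Take an orthonormal wavelet $\phi\in C^{\lceil r\rceil}$ supported in $[0,b]$, with $b$ a power of two (Daubechies, 1988). For $K$ a power of two, put
$$\phi_{K,i}(t)=(2bK)^{1/2}\phi\{2bKt-b(i-1)\},\qquad i=1,\dots,2K.$$
These functions are orthonormal over all $(K,i)$, and $\phi_{K,i}$ is supported in the $i$th of $2K$ equal intervals. Let $\chi$ be the normalized self-convolution of a smooth radial bump, supported in the unit disc. It is a correlation function with $1-\chi(u)\le C|u|^2$.

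A *block* $(K,A,\delta)$ consists of a resolution $K$, a positive semidefinite $2K\times2K$ matrix $A$ and a real radius $\delta\in(0,1]$. Its covariance is
$$\chi(u/\delta)\sum_{i,i'}A_{ii'}\phi_{K,i}(t)\phi_{K,i'}(t').$$
A finite or countable collection of blocks defines a process by adding their covariances and setting $\gamma=0$. Call the collection *admissible* if its resolutions are distinct, any two radii differ by a factor of at least 2, and every block satisfies
$$\max|A_{ii'}|\le c_0K^{-r-1},\qquad\|A\|_q\le c_0\delta.\tag{C.1}$$

**Lemma 5.** *If $c_0=c_0(r,L)$ is small enough, an admissible collection of total rank at most $p$ defines a process in $\mathcal P(p,q)$.*

*Proof.* Diagonalizing each $A$ gives the form (1), with $C_j(u)=\omega_j\chi(u/\delta)$.

By disjointness of supports, the temporal derivatives of a block of order $l\le\lceil r\rceil$ are at most $Cc_0K^{l-r}$. These bounds are summable over $K$ for $l\le\lfloor r\rfloor$. With $a=r-\lfloor r\rfloor$, an increment over distance $z$ of a derivative of order $\lfloor r\rfloor$ is at most
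$$Cc_0\sum_K\min(K^{-a},K^{1-a}z)\le Cc_0z^a.$$
This gives Assumption 1. Assumption 3 follows because all radii are at most 1. Finally, the separation of the radii gives
$$\|R_0-R_u\|_q\le\sum_\delta c_0\delta\min(2,C|u|^2/\delta^2)\le Cc_0|u|.\qquad∎$$

The first condition in (C.1) alone keeps the variance bounded. So if two collections satisfy it and differ only in the matrix of one block, Lemma 4 gives
$$\mathrm{TV}^2\le CV\delta^2\|A-A'\|^2.\tag{C.2}$$

We use Assouad's argument (Tsybakov, 2009, Chapter 2) in the following form. Let $\tau$ be a uniform vector of signs, and suppose that changing one sign moves the law of the data by at most $1/2$ in total variation. Any guess $\hat\tau_i$ is then wrong with probability at least $1/4$. For weights $a_i>0$, the weighted number of errors is at most $\sum a_i$ and has mean at least $\sum a_i/4$. Hence
$$P\Big\{\sum_ia_i1(\hat\tau_i\ne\tau_i)\ge\frac18\sum_ia_i\Big\}\ge\frac18.\tag{C.3}$$
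If inadmissible values of $\tau$ have probability at most $1/40$, then for some admissible $\tau$ the event in (C.3) has probability at least $1/10$.

### C.2 The lower bound in Theorem 1

Let $m\le m_*$ be a power of two, and let $K$ be the least power of two with $K\ge\kappa(m)$. Then $K\ge V^{1/(4r+5-2/q)}\ge m$. For a small constant $c$, put
$$w=cK^{-r}/m,\qquad\delta=K^{-r}m^{1/q-1}.$$
Let $U$ be the $K\times m$ matrix with $U_{ij}=m^{1/2}1(i\equiv j\bmod m)$, so that $U^{\mathrm T}U=KI$. For a $K\times m$ sign matrix $\tau$, set
$$H_\tau=\begin{pmatrix}U\\ \tau\end{pmatrix},\qquad A_\tau=\frac wKH_\tau H_\tau^{\mathrm T}.$$

*Admissibility.* The matrix $A_\tau$ is positive semidefinite of rank $m$. The rows of $H_\tau$ have squared length $m$, so the entries of $A_\tau$ are at most $cK^{-r-1}$ in absolute value. With probability at least $1-2e^{-K}$ we have $\|\tau\|_{\rm op}\le CK^{1/2}$ (Vershynin, 2018, Theorem 4.4.5). In that case $\|A_\tau\|_q\le Cwm^{1/q}=Cc\delta$, and (C.1) holds for small $c$.

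*Distance between neighbors.* Changing one sign moves one column of $H_\tau$, of length $(2K)^{1/2}$, by a distance 2. Thus $\|A_\tau-A_{\tau'}\|^2\le32w^2/K$. By (C.2),
$$\mathrm{TV}^2\le Cc^2VK^{-4r-1}m^{2/q-4}\le Cc^2\le1/4$$
for small $c$.

*Separation.* The functions $f_j=K^{-1/2}\sum_{i\le K}U_{ij}\phi_{K,i}$ are orthonormal, and
$$\langle R_T,\phi_{K,K+i}\otimes f_j\rangle=w\tau_{ij}/K^{1/2}.$$
Let $\hat\tau_{ij}$ be the sign of the corresponding coefficient of an estimator $\tilde R$. Bessel's inequality gives
$$\|\tilde R-R_T\|^2\ge\frac{w^2}K\sum_{i,j}1(\hat\tau_{ij}\ne\tau_{ij}).$$
The total weight is $mw^2\asymp\epsilon(m)^2$. So (C.3) proves the result for $q<q_*$ with $m=1$. It proves it for $q>q_*$ with $m$ the largest power of two not exceeding $m_*$.

For $q=q_*$, we have $\epsilon(m)=\epsilon(1)$ for all $m$, while
$$K\asymp\kappa(1)m^{-1/(2r)},\qquad\delta\asymp\epsilon(1)m^{1/q_*-1/2}.$$
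Since $q_*<2$, there is a fixed power of two $B>1$ such that the blocks with $m=1,B,B^2,\dots$ have distinct resolutions and radii separated by factors of at least 2. Use these blocks together, with independent signs, taking as many as have total rank at most $m_*$. Their number is of order $\log(2m_*)$. The probability of inadmissibility is at most $\sum2e^{-K}\to0$. The test functions of different blocks are orthogonal, so the weights add to a quantity of order $\epsilon(1)^2\log(2m_*)$. Apply (C.3) once more. ∎

### C.3 The lower bounds in Theorem 2

Take $w=cK^{-r-1}$, $\delta=K^{-r-1+1/q}$ and $A_\tau=w\operatorname{diag}(1+\tau_1,\dots,1+\tau_{2K})$. For small $c$, (C.1) holds for every $\tau$.

For the mean, take $K\asymp V^{1/(4r+4-2/q)}$. By (C.2), neighbors have $\mathrm{TV}^2\le CV\delta^2w^2\le Cc^2$. Since $\mu(t)=-R_T(t,t)/2$, its integral over the $i$th of the $2K$ intervals is $-w(1+\tau_i)/2$. Guess $\tau_i$ from the corresponding integral of $\tilde\mu$. Each wrong guess contributes at least $w/2$ to the $L^1$ error. The total weight is $cK^{-r}$, and (C.3) applies. The $L^{q\wedge 2}$ error is at least the $L^1$ error.

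For the total variance, take $K\asymp V^{1/(4r+3-2/q)}$ and make all the signs equal. The two laws have $\mathrm{TV}^2\le CV\delta^2Kw^2\le Cc^2$, while the two values of $\sigma^2$ differ by $4cK^{-r}$. Now (C.3) applies with a single sign.

For the explained fraction, add to both alternatives a component with $\psi_1\equiv1$ and covariance $c_0\chi(u)$. It is orthogonal to the wavelets, and Assumptions 1–3 persist for small $c_0$. For large $V$, the two values of $\omega_1/\sigma^2$ are $1$ and $c_0/(c_0+4cK^{-r})$. They again differ by order $K^{-r}$. ∎

### C.4 Proof of Theorem 3

In Sections C.2 and C.3, the smallest resolution tends to infinity and the largest radius tends to zero. For large $n$, any fixed finite admissible collection can therefore be added to all the alternatives. It shifts the target by a known amount and leaves the constants in (C.2) unchanged. So there is $c_1>0$, independent of that collection, such that for all large $n$ it has a finite admissible extension under which
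$$P(\text{loss}\ge c_1\rho_n)\ge1/10 .$$

Apply this repeatedly at indices $n_1<n_2<\cdots$. In an admissible collection, the blocks of resolution above $K$ have total covariance uniformly bounded by $CK^{-r}$. After step $i$, Lemma 4 thus gives a resolution $K^{(i)}$ with the following property. Adding any admissible family of finer blocks moves the law on $D_{n_i}\times T$ by at most $1/20$ in total variation, and moves the target by at most $c_1\rho_{n_i}/2$.

Choose the later indices so large that all later blocks have resolution above $K^{(i)}$. The union of all the blocks is admissible. By Lemma 5 it defines a process in $\mathcal P(\infty,q)$, with $\gamma=0$ and range at most 1. Under this process, $P(\text{loss}\ge c_1\rho_{n_i}/2)\ge1/20$ for every $i$. ∎

### C.5 Proof of Corollary 2

Take $r=r_2+1/4$, $q=\infty$ and $\beta=0$. Let $Z(s)$ be a bounded nondegenerate stationary scalar field with finite dependence range, independent of $(X,N)$. It acts only as a randomization, so Theorem 3 applies to estimators that use it.

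The process from Theorem 3 meets the conditions of Li and Guan, in their numbering, as follows.

- Assumption 1 holds because $\gamma=0$.
- Assumptions 3 and 4 hold because $Z$ is bounded, nondegenerate and constant in time.
- Assumptions 6 and 7 follow from our Assumptions 2 and 1.
- Assumptions 2 and 8 hold because the intensity is constant, the product densities of orders up to four are bounded, and all the fields are stationary with finite dependence range.

The exponent of $1/V$ in Theorem 3 is $1/\{4+6/(2r+1)\}$. This is smaller than $1/(4+2/r_2)=r_2/(4r_2+2)$, since $3r_2>2r+1$. So the error is not $O_p(V^{-r_2/(4r_2+2)})$.

Finally, the choices $K_1\asymp V^{1/(2r_1+1)}$, $K_2\asymp V^{1/(4r_2+2)}$ and $\delta\asymp K_2^{-r_2}$, in their notation, satisfy their Assumptions 5 and 9. With these choices, their Theorem 3 would give exactly that $O_p$ bound. ∎
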